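# Normalized Iterative Hard Thresholding with Gaussian Matrices: Sharp Thresholds for Nearly Flat Signals and the Price of Stability

Claude

*Autonomous unpublished manuscript*

*Abstract*—Normalized Iterative Hard Thresholding (NIHT) was designed to be stable and to perform like $\ell_1$ minimization. We ask whether a step size rule can achieve both aims. We study $M$ noiseless Gaussian measurements of a $K$-sparse vector in $\mathbb R^N$, with $K\to\infty$ and $N/K\to\infty$. Suppose that all but $o(K)$ nonzero coefficients have the smallest magnitude, and that the mean square of the nonzero coefficients is $E$ times the smallest square. For $1\le E\le 10/9$, we prove that NIHT has a sharp phase transition at $M=2EK\ln(N/K)$. For equal magnitudes and the usual halving line search, NIHT also succeeds with order $K\sqrt{\ln(N/K)}$ fewer measurements than $\ell_1$ minimization requires. Enlarging one coefficient makes it worse than $\ell_1$ minimization by a constant factor, so equal magnitudes are not least favorable. Finally, we give an instance above the $\ell_1$ threshold that defeats every rule whose steps are bounded below, decrease the cost sufficiently, and depend on the matrix only through columns that have competed for selection. A fixed schedule that increases the cost in its first two steps solves this instance.

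*Index Terms*—Compressed sensing, iterative hard thresholding, phase transition, step size.

## I. INTRODUCTION

Compressed sensing recovers a vector $x\in\mathbb R^N$ with $K$ nonzero elements from $y=\Phi x$, where $\Phi$ has $M<N$ rows. One standard method minimizes the $\ell_1$ norm subject to the measurements. A cheaper one, Iterative Hard Thresholding [2], alternates gradient steps with a projection onto the $K$-sparse vectors.

Blumensath and Davies [1] equipped the second method with an adaptive step size and a line search. They had two aims. The cost should decrease for every matrix, and the performance should resemble that of $\ell_1$ minimization far outside the range of restricted isometry theory. They proved the first property and supported the second by simulations.

Larger experiments have found hard thresholding methods competitive [4]. Such studies often use coefficients of equal magnitude, which appear empirically to be least favorable [3]. The rigorous sufficient conditions for NIHT, however, remain well short of its observed performance [5].

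We here analyze the unmodified algorithm, with no limit on the number of iterations, for Gaussian matrices and strong undersampling. For signals with nearly equal magnitudes we find its exact threshold. With exactly equal magnitudes and the halving line search, it is slightly better than $\ell_1$ minimization. A single larger coefficient reverses this comparison. The loss persists throughout a broad class of stable step size rules, and on our example it disappears when stability is given up for two iterations. In this sense the two aims of [1] conflict.

## II. NORMALIZED ITERATIVE HARD THRESHOLDING

Let $H_K$ keep the $K$ elements of largest magnitude, with ties broken by index. Starting from $x^0=0$, we consider

$$
x^{n+1}=H_K(x^n+\mu_n g^n),\qquad g^n=\Phi^Tr^n,\qquad r^n=y-\Phi x^n. \tag{1}
$$

Write $\Gamma^n=\operatorname{supp}x^n$ and $d^n=x^{n+1}-x^n$. The *cost* is $\|r^n\|^2$. Unmarked norms are Euclidean or operator norms.

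NIHT [1] first tries $\mu=\|g^n_\Gamma\|^2/\|\Phi g^n_\Gamma\|^2$, where $\Gamma=\Gamma^n$ for $n\ge1$ and $\Gamma=\operatorname{supp}H_K(g^0)$ for $n=0$. (If $g^n_\Gamma=0$, we try $\mu=1$.) The trial is accepted if its support is $\Gamma$. Otherwise $\mu$ is multiplied by a fixed $\varsigma\in(0,1)$ as often as is needed for the proposed increment $d$ to satisfy

$$
\mu\|\Phi d\|^2\le(1-c)\|d\|^2, \tag{2}
$$

where $c\in(0,1)$ is fixed. The experiments in [1] use $\varsigma=1/2$, and $c$ is meant to be small.

### A. Conditions on $\Phi$ and $x$

The entries of $\Phi$ are independent $\mathcal N(0,1/M)$, and its columns are $\phi_j$. Put $L=\ln(N/K)$. We consider any sequence of problems with

$$
K\to\infty,\qquad N/K\to\infty,\qquad M/(KL)\to A\in(0,\infty). \tag{3}
$$

An event holds *with high probability* (w.h.p.) if its probability tends to one. No relation between the growth rates of $K$ and $N/K$ is required.

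The signal $x$ is deterministic, with support $S$ of size $K$. We scale it so that its smallest nonzero magnitude is $K^{-1/2}$, and we call the indices of that magnitude the *plateau*. The signal is *nearly flat with energy $E$* if the plateau has $K-o(K)$ elements and $\|x\|^2\to E<\infty$. It is *flat* if the plateau is all of $S$.

### B. Stable Step Size Rules

Let $\mathcal C^n$ consist of $\Gamma^n$ and the $K$ indices outside $\Gamma^n$ with largest $|g^n_j|$. We call these indices the *candidates*. They contain the support of $H_K(x^n+\mu g^n)$ for every $\mu>0$.

A rule for choosing $\mu_n>0$ is *local* if it uses the data only through $y$ and the indexed columns in $\mathcal C^0\cup\dots\cup\mathcal C^n$. It may be randomized, have unlimited computing power, and even know $x$. The rule is *stable* if there is an $\epsilon\in(0,1]$, independent of the dimensions, such that w.h.p.

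$$
\mu_n\ge\epsilon,\qquad \|r^n\|^2-\|r^{n+1}\|^2\ge\epsilon\|d^n\|^2\qquad\text{for all }n. \tag{4}
$$

These inequalities drive the convergence proofs in [1] and [5]. NIHT is local and stable for every $c$ and $\varsigma$ (see Appendix A), as are sufficiently small constant steps.

### C. Discussion of Earlier Results

The weak threshold of $\ell_1$ minimization at strong undersampling is $A=2$ [7]. In particular, under (3) with $A>2$, it recovers any fixed $K$-sparse signal w.h.p., whatever its magnitudes [8, Cor. 3.3 and Prop. 3.10].

Sufficient conditions for hard thresholding have been derived from restricted isometries [1], [6] and from Gaussian widths [9]. The closest work is that of Cartis and Thompson [5], who bound the phase transition of NIHT by excluding spurious stable points. They leave open the gap between their bound and the observed behavior.

Sharp analyses exist for approximate message passing [11], [12], which modifies the iteration by a correction term. Lower bounds for general first order methods [15] also cover message passing, so they cannot place (1) behind $\ell_1$ minimization. It is known that a single thresholding step suffers from unequal magnitudes [10]. We show that, near flat signals, iterating does not remove this loss.

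## III. THRESHOLDS AND THE PRICE OF STABILITY

All three theorems assume the model of Subsection II-A. An algorithm *recovers* $x$ if its iterates converge to $x$.

### A. A Sharp Phase Transition

*Theorem 1:* Let $x$ be nearly flat with energy $E$, and run NIHT with any $c$ and $\varsigma$.

1. If $A>2E$, then NIHT recovers $x$ w.h.p., and the convergence is linear.
2. If $A<2E$ and $E\le10/9$, then for every $\eta>0$, w.h.p., $|\Gamma^n\cap S|<\eta K$ for all $n$.

The proof is in Appendix C. For example, take $M\sim2.2KL$. NIHT then recovers a flat signal. If one coefficient is raised to $1/3$, so that $E=10/9$, NIHT misses almost the whole support forever. Both signals are recovered by $\ell_1$ minimization.

### B. Flat Signals and $\ell_1$ Minimization

For flat signals the two methods have the same leading constant, but they differ at the next order. Let $F$ be the standard normal distribution function, and define $\tau\sim\sqrt{2L}$ by $2(1-F(\tau))=K/N$.

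*Theorem 2:* Let $x$ be flat and let $\sqrt{M/K}-\tau\to z\in\mathbb R$. Run NIHT with $\varsigma=1/2$ and $c\le1/4$. The following hold w.h.p.

1. If $z<0$, then $x$ is not a solution of the $\ell_1$ minimization problem.
2. If $z\ge-1/8$ and $F(z)\notin\{1/2,(\sqrt5-1)/2\}$, then NIHT recovers $x$.
3. If $z\le-3/2$, then every NIHT iterate misses at least $90\%$ of $S$.

The proof is in Appendix D. At $z=-1/8$, NIHT uses at least $(1/4-o(1))K\sqrt{2L}$ fewer measurements than $\ell_1$ minimization requires. The two excluded values of $z$ produce ties that our calculation does not resolve.

### C. Other Step Size Rules

*Theorem 3:* There is an absolute constant $b\in(0,1)$ with the following property. Let $x$ have one entry $b$ and $K-1$ entries $K^{-1/2}$, and let $A=2+b^2$.

1. For every stable local rule and every $\eta>0$, w.h.p., $|\Gamma^n\cap S|<\eta K$ for all $n$.
2. There is a fixed sequence of positive step sizes for which (1) recovers $x$ w.h.p. Its first two steps increase the cost.

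The proof is in Appendix E. Since $A>2$, $\ell_1$ minimization recovers this signal. The constant $b$ does not depend on the rule or on $\epsilon$.

### D. Discussion of the Proofs

If $A<2E$, the first iteration fills the support with incorrect columns. These columns lower the cost, and in doing so they turn the residual away from the missing part of the signal. We show that every residual which would expose the missing columns has a higher cost, so a descent method cannot reach it.

The algorithm might still find the missing columns by chance during an infinite run. To exclude this, we prove that stability confines the entire path of residuals to a set of bounded Gaussian width. A martingale then bounds the number of missing columns that ever become candidates.

We use two established tools: a first moment bound of the kind used in [13], and sequential Gaussian conditioning as in [14].

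## IV. CONCLUSION

For Gaussian matrices and strong undersampling, NIHT with the halving line search can outperform $\ell_1$ minimization on flat signals. Tests on flat signals nevertheless overstate its worst case performance, and no stable local step size rule matches $\ell_1$ minimization on all signals. Within the iteration (1) and local rules, matching it requires giving up (4).

We have not determined the worst case threshold of NIHT over all signals, or its threshold for Gaussian coefficients. Theorem 2 leaves the interval $-3/2<z<-1/8$ open, and we have not estimated the constant $b$.

## APPENDIX A
## PRELIMINARIES

Put $a=2/A$, so that $\tau\sqrt{K/M}\to\sqrt a$. By changing column signs, we assume $x\ge0$. For $P\subset S$, write $y_P=\Phi x_P$, and for a nonzero vector $u$ write $\hat u=u/\|u\|$. Random $o(1)$ terms tend to zero in probability. The standard Gaussian inequalities that we use can be found in [16].

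*Lemma 4:* The following hold w.h.p. The constants in parts 1 and 2 are uniform when $a$ is bounded above.

1. There are constants $0<\alpha\le1\le\beta$ with $\alpha\|v\|\le\|\Phi v\|\le\beta\|v\|$ for all $4K$-sparse $v$.
2. For each $\delta>0$ there is an $\eta>0$ such that $\|\Phi_U^T\Phi_U-I\|\le\delta$ whenever $|U\setminus S|\le\eta K$.
3. For every unit vector $u$, at least $3K$ indices $j\notin S$ satisfy $\sqrt M|\langle\phi_j,u\rangle|\ge\tau-o(1)$, with an error term independent of $u$.
4. For all $P\subset S$ and all $U$ disjoint from $P$ with $|U\setminus S|\le K$,
$$\operatorname{dist}(y_P,\operatorname{span}\Phi_U)^2\ge(e^{-a}-o(1))\|x_P\|^2.$$

*Proof:* The singular values of a fixed block of $k$ columns lie within $\sqrt{k/M}+t$ of one, except with probability $2e^{-Mt^2/2}$. There are at most $e^{(4+o(1))KL}$ supports in part 1 and $e^{(\eta+o(1))KL}$ in part 2. This proves part 2 and the upper bound in part 1.

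For a fixed unit $v$, we have $\Pr(\|\Phi v\|\le2\alpha)\le(2\alpha\sqrt e)^M$. An $(\alpha/\beta)$-net of the $4K$-sparse unit vectors has at most $e^{(4+o(1))KL}$ points. The lower bound follows for small $\alpha$.

For part 3, define $\tau'$ by $2(1-F(\tau'))=KL^3/N$, so that $\tau'=\tau-o(1)$. For fixed $u$, at least $4K$ of the scores $\sqrt M|\langle\phi_j,u\rangle|$, $j\notin S$, exceed $\tau'$, except with probability $e^{-KL^3/16}$. This holds simultaneously on a $(K/N)$-net of the sphere, which has $e^{O(KL^2)}$ points. Since $\sqrt M\|\Phi\|\le3\sqrt N$ w.h.p., moving to the nearest net point changes at most $9\tau^2K^2/N\le K$ scores by more than $1/\tau$.

In part 4, $y_P$ is independent of a subspace of dimension $o(M)$. The squared sine of the angle between them is at most $t\in(0,1)$ with probability at most $t^{M/2}e^{o(M)}$ [17, Lemma 2.2]. There are at most $e^{(a+o(1))M/2}$ pairs $(P,U)$. Finally, part 2 gives $\|y_P\|=(1+o(1))\|x_P\|$ uniformly in $P$. ∎

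The proposal $H_K(x^n+\mu g^n)$ minimizes

$$
Q(v)=\|r^n\|^2-2\langle g^n,v-x^n\rangle+\|v-x^n\|^2/\mu
$$

over $K$-sparse $v$. Call a step *majorized* if $\mu_n\|\Phi d^n\|^2\le\|d^n\|^2$. Such a step satisfies

$$
\|r^{n+1}\|^2\le Q(x^{n+1})\le Q(v)\qquad\text{for all $K$-sparse }v. \tag{5}
$$

Every NIHT step is majorized, and $\varsigma(1-c)\beta^{-2}\le\mu_n\le\alpha^{-2}$. An exact line search step lowers the cost by $\|\Phi d^n\|^2$. A step satisfying (2) lowers it by at least $c\|d^n\|^2/\mu_n$. Hence NIHT is stable. It is local because all its proposals are supported on candidates.

*Lemma 5:* Let $x$ be nearly flat.

1. $|\Gamma^1\cap S|/K$ tends in probability to $1$ if $aE<1$, to $0$ if $aE>1$, and to $F(z)$ in the setting of Theorem 2.
2. For NIHT, $\|r^1\|^2\le E/2+o(1)$.

*Proof:* Conditioning on $y$ gives

$$
\sqrt M\,\Phi^T\hat y=\zeta+(\sqrt M+O_P(1))\hat x,
$$

where $\zeta$ is standard Gaussian. For fixed $t>0$, the number of scores outside $S$ above $\tau+t$ is $o(K)$, while more than $K$ exceed $\tau-t$. On the plateau the shift is $((aE)^{-1/2}+o(1))\tau$. In Theorem 2 it is $\tau+z+o(1)$. Part 1 follows from the law of large numbers, letting $t\downarrow0$ in the last case.

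Let $v=H_K(g^0)$ and $G=\|v\|^2$. Then

$$G\ge\langle g^0,\hat x\rangle^2=(1+o(1))\|y\|^2.$$

Given $y$ and $g^0$, the part of $\Phi v$ orthogonal to $y$ is centered Gaussian with covariance at most $GI/M$. Therefore

$$\|\Phi v\|^2\le G^2/\|y\|^2+(1+o(1))G\le(2+o(1))G^2/\|y\|^2.$$

Part 2 follows from $\|r^1\|^2=\|y\|^2-G^2/\|\Phi v\|^2$. ∎

*Lemma 6:* For each $\epsilon\in(0,1]$ there is a $\rho_0>0$, uniform for bounded $a$, such that the following holds w.h.p. If $\|r^m\|\le\rho_0$ and all steps from $m$ onward are majorized and at least $\epsilon$, then $x^n\to x$ linearly.

*Proof:* Let $n\ge m$, $w=x-x^n$ and $\Gamma=\Gamma^n$. The cost does not increase, so $\|w\|\le\rho_0/\alpha$. Hence

$$|\Gamma\setminus S|\le|S\setminus\Gamma|\le K\rho_0^2/\alpha^2.$$

For small $\rho_0$, Lemma 4(2) gives $\|g^n_{S\cup\Gamma}-w\|\le\epsilon\|w\|/100$.

If $\|w_\Gamma\|\ge\epsilon\|w\|/4$, use $v=x^n+\mu_ng^n_\Gamma$ in (5). The cost falls by at least $\epsilon^3\|w\|^2/25$. Otherwise use $v=(x^n+\mu_ng^n)_S$. Since $\|w_{S^c}\|\le\|w_\Gamma\|$, the cost falls by at least

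$$
\mu_n\|g^n_S\|^2+2\langle g^n,w_{S^c}\rangle-\|w_{S^c}\|^2/\mu_n
\ge\epsilon\left(0.74^2-0.02-\tfrac1{16}\right)\|w\|^2 .
$$

In both cases it falls by a fixed fraction, because $\|r^n\|\le\beta\|w\|$. ∎

## APPENDIX B
## STABLE ALGORITHMS CAN BE TRAPPED

In this appendix, $x$ is nearly flat and the rule is stable and local. We work on the event that Lemma 4 and (4) hold. Constants $C$ may depend on $a,E,\epsilon,\delta$, but not on the dimensions or on $n$.

*Lemma 7:* If $\|r^n\|\ge\delta$ and $\zeta$ is an independent standard Gaussian vector, then

$$
\mathbb E_\zeta\max_{1\le j\le n}|\langle\zeta,\hat r^j\rangle|\le C.
$$

*Proof:* Put $D_j=\|d^j\|^2$. By (4), $\sum_jD_j\le C$. Also $\|x^j\|\le2\|y\|/\alpha\le C$.

By Lemma 4(3), $|\Gamma^j|=K$ for $1\le j\le n+1$. Moreover, an index that enters at step $j\le n$ does so with magnitude at least $\epsilon\delta(\tau-1)/\sqrt M\ge1/(C\sqrt K)$. Thus at most $CKD_j$ indices enter or leave at step $j$.

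If $i\in\Gamma^{j+1}$, then $\mu_jg_i^j=d_i^j$. Otherwise $d_i^j=-x_i^j$, and thresholding gives

$$|\mu_jg_i^j-d_i^j|\le\|x^{j+1}\|/\sqrt K.$$

Let $1\le m<m'\le n$ and $U=\Gamma^m\cup\Gamma^{m'}$. For $j\in\{m,m'\}$, we obtain

$$
\|g^j_U\|^2\le CD_j+C|U\setminus\Gamma^{j+1}|/K\le C\sum_{i=m}^{m'}D_i.
$$

On the other hand,

$$
\|r^m-r^{m'}\|^2=\langle g^m-g^{m'},x^{m'}-x^m\rangle
\le\alpha^{-1}(\|g^m_U\|+\|g^{m'}_U\|)\,\|r^m-r^{m'}\|.
$$

With $t_m=\sum_{i<m}D_i+D_m/2$, these inequalities give

$$
\|r^m-r^{m'}\|^2\le C(t_{m'}-t_m),\qquad 0\le t_m\le C.
$$

The Sudakov–Fernique inequality compares $\langle\zeta,r^j\rangle$ with Brownian motion on a bounded interval. By symmetry, $\mathbb E_\zeta\max_j|\langle\zeta,r^j\rangle|\le C$. Finally, $\|r^j\|\ge\delta$ for all $j\le n$. ∎

For a subset $P$ of the plateau, call $r$ *$\delta$-blind to $P$* if

$$
\|r\|\ge\delta,\qquad|\langle y_P,r\rangle|\le(\sqrt a-\delta)\|x_P\|^2\|r\|.
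$$

*Lemma 8:* Fix $\delta>0$ and a sufficiently small $\eta>0$. W.h.p., the following holds for every $n\ge1$ and every subset $P$ of the plateau with $|P|\ge K/2$ and $P\cap\Gamma^1=\emptyset$. If $r^1,\dots,r^n$ are $\delta$-blind to $P$, then

$$
|P\cap(\mathcal C^0\cup\dots\cup\mathcal C^n)|<\eta K.
$$

*Proof:* Fix $P$ and $J\subset P$ with $|J|=k=\lceil\eta K\rceil$. Condition on $y_P$, on the columns outside $P$, and on the randomness of the rule. Put

$$
\pi=\mathcal N\!\left(\frac{y_P}{\sqrt K\|x_P\|^2},\frac IM\right),\qquad p=e^{-\delta^2L/(2a)}.
$$

Define a virtual run on $y$ that initially has only the columns outside $P$. Before step $j\ge1$, reveal and add all columns indexed by $J$ that lie in

$$
B_j=\left\{\phi:\ \max_{1\le i\le j}\sqrt M|\langle\phi,\hat r^i\rangle|\ge\tau-1\right\},
$$

where the residuals are those of the virtual run. Stop instead if $\pi(B_j)>p$ or if a residual vanishes. Let $\mathcal E_{P,J}$ be the event that all of $J$ is revealed.

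Suppose first that the columns in $J$ are independent with law $\pi$. Put $B_0=\emptyset$. The set $B_j$ is determined by the information revealed before stage $j$. Given this information, the unrevealed columns are independent with law $\pi$ conditioned on $B_{j-1}^c$. If $k_j$ columns remain unrevealed after stage $j$, it follows that

$$
Z_j=\left(\frac{p-\pi(B_j)}{1-\pi(B_j)}\right)^{k_j},
$$

frozen when the run stops, is a nonnegative martingale. It starts at $p^k$ and reaches one on $\mathcal E_{P,J}$. Thus this event has probability at most $p^k$.

Under the true conditional law, the mean is the same. Each row of $\Phi_J$ has covariance $(I-\vartheta uu^T)/M$, where $u$ is a unit vector and $\vartheta=k/|P|\le3\eta$. The likelihood ratio has second moment $(1-\vartheta^2)^{-M/2}$. By the Cauchy–Schwarz inequality,

$$
\Pr(\mathcal E_{P,J})\le p^{k/2}(1-\vartheta^2)^{-M/4}
\le\exp\!\left[-\left(\frac{\delta^2\eta}{4}-9\eta^2-o(1)\right)\frac{KL}{a}\right].
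$$

There are at most $3^K$ pairs $(P,J)$. For small $\eta$, w.h.p. none of these events occurs.

Now suppose that the conclusion fails for $P$, and take the first $n$ at which it fails. Choose $k$ of the candidates in $P$ seen up to time $n$, including all those seen earlier, and call this set $J$.

Removing columns that are not candidates does not change a step of a local rule. Also $\mathcal C^0=\Gamma^1$ avoids $P$. By Lemma 4(3), a new candidate at time $j\ge1$ lies in $B_j$. Induction therefore shows that the real and virtual runs have the same residuals up to time $n$, and that all columns in $J$ lie in $B_n$, provided the virtual run has not stopped.

By blindness, the mean of $\pi$ contributes at most $\sqrt{M/K}(\sqrt a-\delta)$ to each score. The remaining distance to $\tau-1$ is $(\delta+o(1))\sqrt{2L/a}$. Lemma 7 and Gaussian concentration give $\pi(B_n)\le p$. So the run has not stopped, and $\mathcal E_{P,J}$ occurs, a contradiction. ∎

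We next relate blindness to the cost. Let $P$ be a possibly random subset of the plateau with $|P|/K\to\theta>1/2$. Let $r=y-\Phi v$, where $v$ is $K$-sparse and has fewer than $\eta K$ entries in $P$. Write $r=r_\parallel\hat y_P+r_\perp$ with $r_\perp\perp y_P$.

The vector $y_P-r$ lies in the span of the columns indexed by $\operatorname{supp}v\cup(S\setminus P)$. Lemma 4(4), applied to $P\setminus\operatorname{supp}v$, shows that the squared distance from $y_P$ to this span is at least $e^{-a}(\theta-\eta)-o(1)$. This bounds both $\|r\|$ and the angle between $y_P$ and $y_P-r$:

$$
\begin{aligned}
\|r\|^2&\ge e^{-a}(\theta-\eta)-o(1),\\
|\sqrt\theta-r_\parallel|&\le\left(\sqrt{e^a-1}+O(\eta)\right)\|r_\perp\|+o(1)(1+\|r\|).
\end{aligned} \tag{6}
$$

For $e^{-a}<a\theta\le1$, define

$$
\varrho(a,\theta)=\left(\sqrt a+\sqrt{(e^a-1)(1/\theta-a)}\right)^{-2}.
$$

For $a\theta>1$, put $\varrho(a,\theta)=\infty$.

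*Lemma 9:* Let $P$ be the part of the plateau outside $\Gamma^1$. Suppose that $|P|/K\to\theta>1/2$, that $a\theta>e^{-a}$, and that $\|r^1\|^2\le q+o(1)$ for some $q<\varrho(a,\theta)$. Then for every $\eta>0$, w.h.p., $|\Gamma^n\cap P|<\eta K$ for all $n$.

*Proof:* We may take $\eta$ and $\delta$ small. Consider a residual $r$ as in (6), with cost at most $q+o(1)$. Then $\|r\|\ge\delta$. If $r$ is not $\delta$-blind, then $t=|r_\parallel|/\|r\|\ge\sqrt{a\theta}-2\delta$. This is impossible if $a\theta>1$. Otherwise (6) gives

$$
\sqrt\theta\le\|r\|\left(t+\sqrt{(e^a-1)(1-t^2)}+O(\eta)\right)+o(1).
$$

The function of $t$ on the right decreases for $t^2\ge e^{-a}$. For small $\eta$ and $\delta$, this contradicts $q<\varrho(a,\theta)$.

Thus every iterate $x^n$, $n\ge1$, with fewer than $\eta K$ entries in $P$ has a blind residual. The first iterate has no such entries, and $\Gamma^{n+1}\subset\mathcal C^n$. Lemma 8 completes the induction. ∎

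## APPENDIX C
## PROOF OF THEOREM 1

If $A>2E$, Lemma 5 gives $|\Gamma^1\setminus S|=o(K)$. By Lemma 4(2), $\mu_0\to1$ and

$$
\|H_K(g^0)-x\|\le2\|(g^0-x)_{S\cup\Gamma^1}\|=o(1).
$$

Hence $\|r^1\|=o(1)$, and Lemma 6 applies.

If $A<2E$, Lemma 5 gives $\theta=1$ and $\|r^1\|^2\le5/9+o(1)$. Also $a>1/E\ge0.9$. On $[0.9,1]$, differentiation shows that $\sqrt a+\sqrt{(e^a-1)(1-a)}$ decreases. Its square at $0.9$ is less than $1.78$. Therefore $\varrho(a,1)>1/1.78>5/9$ for all $a\ge0.9$. Lemma 9 applies, and $|S\setminus P|=o(K)$. ∎

## APPENDIX D
## PROOF OF THEOREM 2

We first describe the matrix on the columns selected early in a run. The description will also be used in Appendix E.

Let $\Lambda=\Gamma^1\setminus S$ and $s=\operatorname{sgn}(g^0_\Lambda)/\sqrt K$. We take either $\Lambda'=\emptyset$ or, when $\mu_0$ and $\mu_1$ are deterministic, $\Lambda'=\Gamma^2\setminus(S\cup\Lambda)$. Put $s'=\operatorname{sgn}(g^1_{\Lambda'})/\sqrt K$ and $\Omega=S\cup\Lambda\cup\Lambda'$.

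*Lemma 10:* There is a matrix $\Psi$ with orthonormal columns such that, in operator norm,

$$
\Phi_\Omega=\Psi+\sqrt a\,\hat y s^T+\sqrt a\,\hat r^1s'^T+o(1). \tag{7}
$$

Let $u$ be a bounded vector determined by $\Gamma^1$, $\Lambda'$ and $\Phi_\Omega$. The $K$ largest values of $|\langle\phi_j,u\rangle|$, $j\notin\Omega$, equal $\sqrt{a/K}\,\|u\|$ up to an error of Euclidean norm $o(1)$.

*Proof:* Reveal $\Phi_S$, then the components of the other columns along $y$, and then $\Phi_\Lambda$. If $\Lambda'$ is used, next reveal the remaining components in $\operatorname{span}(y,r^1)$, and then $\Phi_{\Lambda'}$. Finally reveal the remaining components in the new direction contributed by $u$.

Each direction is determined by the past. After scaling by $\sqrt M$ and padding with independent variables, the components revealed in these directions form independent standard Gaussian vectors $\zeta_j\in\mathbb R^3$, $j\notin S$. Integration of the Gaussian tail gives

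$$\mathbb E\sum_j(\|\zeta_j\|-\sqrt{2L})_+^2=O(K).$$

Consequently, uniformly over $|J|\le K$,

$$
\sum_{j\in J}\|\zeta_j\|^2\le2L|J|+o(KL). \tag{8}
$$

Suppose that $|\langle\zeta_j,w\rangle|\ge\tau-1$ on $J$ for a unit vector $w$. Then (8) shows that the $\zeta_j$ equal $\pm\sqrt{2L}\,w$ with total squared error $o(KL)$. By Lemma 4(3), this applies to $\Lambda$, to $\Lambda'$, and to the $K$ indices in the second assertion. It proves that assertion and gives the two rank one terms in (7).

The parts of the columns in $\Lambda\cup\Lambda'$ that were unrevealed when they were selected are independent Gaussians. Together with $\Phi_S$, they differ by $o(1)$ from a Gaussian matrix with at most $3K=o(M)$ columns. Such a matrix is within $o(1)$ of one with orthonormal columns. ∎

We say that a vector has *level* $\ell$ on a set if its magnitudes there equal $\ell/\sqrt K$ up to Euclidean error $o(1)$. Its *outside level* is the level of its $K$ largest entries outside $\Omega$. When the levels at the cutoff are distinct, $H_K$ keeps the highest ones, up to $o(K)$ indices and Euclidean error $o(1)$. By Lemma 4(1), an $o(1)$ error in an iterate changes any $4K$ gradient entries by $o(1)$. Lemma 10 therefore lets us follow any fixed number of iterations. In the calculations of levels, we omit these errors.

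We now prove Theorem 2, where $a=E=1$. Put $f=F(z)$, $\theta=1-f$, $T=S\cap\Gamma^1$ and $P=S\setminus T$.

*Part 1.* If $x$ is an $\ell_1$ minimizer, duality gives a vector $w$ with $\|\Phi^Tw\|_\infty\le1$ and $\langle w,y\rangle=\sqrt K$. By Lemma 4(3),

$$
\tau-o(1)\le\sqrt M/\|w\|\le\sqrt{M/K}\,\|y\|=\tau+z+o(1).
$$

This is impossible for $z<0$.

*Part 3.* Here $\theta>0.933$, so

$$\varrho(1,\theta)=\left(1+\sqrt{(e-1)f/\theta}\right)^{-2}>0.54.$$

Lemmas 5 and 9 give the claim.

*Part 2.* Here $f>0.45$. Take $\Lambda'=\emptyset$ and write $[p,q,t]=px_T+qx_P+ts$. The sets $T,P,\Lambda$ have relative sizes $f,\theta,\theta$. For $v=[p,q,t]$, (7) gives

$$
\begin{aligned}
(\Phi^T\Phi v)_\Omega&=[\,p+\theta t,\ q+\theta t,\ fp+\theta q+(1+\theta)t\,],\\
\|\Phi v\|^2&=\|v\|^2+\theta t(2fp+2\theta q+\theta t).
\end{aligned} \tag{9}
$$

The outside level of a gradient is the norm of its residual. Two observations decide the line search.

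- *Rejection.* A proposal that discards $T$ has cost at least $f/e$, by Lemma 4(4). By (5), it is rejected if its value of $Q$ is smaller than this.
- *Acceptance.* If $d=[p,q,t]\ne0$ with $p\ge0$ and $-2q\le t\le0$, then (9) gives $\|\Phi d\|\le\|d\|$. The proposal is accepted if $\mu<3/4$.

*First iteration.* Put $h=f\theta$. By (9), $\mu_0=1/(2-f^2)$. In units of $\mu_0$,

$$
x^1=[1,0,1],\qquad g^1_\Omega=[h,\,1+h,\,-f^2],\qquad \|r^1\|^2=\nu^2:=(1-f^2)(2-f^2).
$$

Let $f_*=(\sqrt5-1)/2$. For $f>f_*$ we have $\nu<1$. For $0.45\le f<f_*$ we have $1<\nu<1.2<1+h$.

*Second iteration.* The trial step is $\mu=1/(1-h)$. In units of $\mu_0\mu$, the vector to be thresholded has levels $1,\ 1+h,\ \theta$ on $T,P,\Lambda$, and outside level $\nu$.

If $f>f_*$, the proposal keeps $S$. It is either accepted or halved.

If $f<f_*$, the proposal keeps $P$ and outside indices, and discards $T$. Since $\langle g^1,x^1\rangle=0$ and $h>0.236$, its value of $Q$ is at most

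$$
\mu_0^2\left(\nu^2+1-h-\frac{\nu^2}{1-h}\right)\le\frac{0.46}{(2-f^2)^2}<\frac fe .
$$

The last inequality holds because $f(2-f^2)^2$ increases on $[0.45,f_*]$ from a value above $1.45$. The trial is thus rejected.

For the halved step, use units of $\sigma=\mu_0/(2(1-h))$. The levels on $T,P,\Lambda$ are $2-h,\ 1+h,\ 1+\theta^2$, and the outside level is $\nu<1+h$.

If $f>1/2$, the proposal keeps $S$. It is accepted, since $d=[h,1+h,-2(1-h)]$ and the step is at most $2/3$. If $f<1/2$, it keeps $T\cup\Lambda$. It is then half an exact line search step, so it satisfies (2).

*Third iteration, for $0.45\le f<1/2$.* In units of $\sigma<0.382$, (9) gives

$$
\begin{aligned}
x^2&=[\,2-h,\ 0,\ 1+\theta^2\,],\\
g^2_\Omega&=[\,h(1+f-2h),\ 2(1-h^2)+fh,\ -f^2(1-2h)\,],\\
\|r^2\|^2&=\nu_2^2:=4(1-h)^2\nu^2-3(1-h)f^2h.
\end{aligned}
$$

Write these vectors as $[u_T,0,u_\Lambda]$ and $[\gamma_T,\gamma_P,\gamma_\Lambda]$. Since $0.2475\le h\le0.25$,

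$$
\begin{gathered}
1.75\le u_T\le1.76,\qquad1.25\le u_\Lambda\le1.31,\qquad2.81\le\nu_2^2\le3.14,\\
0.23\le\gamma_T\le0.26,\qquad\gamma_P\ge1.98,\qquad-0.13\le\gamma_\Lambda\le-0.10.
\end{gathered}
$$

With $\omega=(1-2h)/(1+f-2h)\in[0.5,0.529]$, the trial step satisfies

$$
\frac1\mu=1-\frac{h\omega(2-\omega)}{\theta+f\omega^2},\qquad\text{so that}\qquad1.37\le\mu\le1.46.
$$

The levels on $T$ and $\Lambda$ are then at most $2.14$. The outside level is at least $2.29$, and the level on $P$ is larger still. The proposal therefore discards $T\cup\Lambda$. Its value of $Q$ is

$$
\sigma^2\left(2\langle g^2,x^2\rangle+\frac{\|x^2\|^2}{\mu}-(\mu-1)\nu_2^2-\mu\theta(\gamma_P^2-\nu_2^2)\right).
$$

This is at most $\sigma^2(0.46+1.76-1.03-0.53)<0.1<f/e$, so the trial is rejected.

For the halved step, the levels on $T$ and $P$ are at least $1.35$, and all other levels are at most $1.31$. The proposal keeps $S$. The step is at most $0.73$, and the acceptance criterion applies.

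*Remaining iterations.* In every case we reach an iterate $[p,q,0]$ with $p,q>0$ and cost at most $1/2$. If $p=q=1$, Lemma 6 applies. Otherwise the trial step is $1$, and the gradient on $S$ is $[1-p,1-q,0]$. All its other levels are at most $\|r\|<1$.

For $\mu\in\{1,1/2\}$, the levels on $S$ before thresholding are at least $\mu$, so the proposal keeps $S$. Either the full step or the halved step is accepted, and the error is at least halved. After a fixed number of such steps, Lemma 6 applies. ∎

## APPENDIX E
## PROOF OF THEOREM 3

Here $E=1+b^2$ and $1/a=1+b^2/2$. Let $x_1=b$ and $y_0=y-b\phi_1$. Up to $o(1)$, the vectors $y_0$ and $\phi_1$ are orthonormal. Since $a\le1$, the constants $\alpha$ and $\beta$ are absolute. In this appendix $C$ is also absolute, and $b$ is sufficiently small.

*Part 1.* Let $P$ be the part of the plateau outside $\Gamma^1$. Since $aE>1$, Lemma 5 gives $|P|/K\to1$, and hence $y_P=y_0+o(1)$. Take $\eta\le b^2$. We claim that an iterate $x^m$, $m\ge1$, with fewer than $\eta K$ entries in $P$ satisfies

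$$
\|r^m_\perp\|^2\ge\tfrac34b^2(r^m_\parallel)^2. \tag{10}
$$

Together with (6) and $(1+3b^2/4)^{-1}<a$, this makes $r^m$ $\delta$-blind for a fixed $\delta>0$. Lemma 8 and induction then prove part 1.

Suppose that (10) fails. Then $\|r^m_\perp\|\le Cb$, and (6) gives $\|r^m-y\|\le Cb$. Put $\Delta_j=\|y\|^2-\|r^j\|^2$. For all $j\le m$,

$$
\|x^m\|\le Cb,\qquad0\le\Delta_j\le Cb,\qquad\tfrac12\le\|r^j\|\le2. \tag{11}
$$

Let $u^j=x^j/\|x^j\|$ for $j\ge1$, let $u^0=u^1$, and put $\lambda_j=\langle g^j,u^j\rangle$. The vector $u^{j+1}$ maximizes $\langle u,x^j+\mu_jg^j\rangle$ over $K$-sparse unit vectors, and the maximum is $\|x^{j+1}\|$. Therefore

$$
\|x^j\|+\mu_j\lambda_j\le\|x^{j+1}\|\le\|x^j\|+\mu_j\langle g^j,u^{j+1}\rangle. \tag{12}
$$

In particular, $\langle g^j,u^{j+1}\rangle\ge\lambda_j$. The inequality $Q(x^{j+1})\le Q(x^j)$ gives $\|d^j\|\le4\beta\mu_j$. Hence

$$
\lambda_{j+1}\ge\lambda_j-4\beta^3\mu_j. \tag{13}
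$$

By Lemma 4(3), $\|x^{j+1}\|\ge\mu_j/3$. Put $R=1/(3\beta^2)$. A step ending at $\|x^{j+1}\|\le R$ is thus majorized. For such a step, (5) with $v=x^j+\mu_j\lambda_ju^j$ gives

$$
\Delta_{j+1}-\Delta_j\ge\mu_j\lambda_j^2. \tag{14}
$$

We first show that $\|x^j\|\le R$ for all $j\le m$. Otherwise, let $n<m$ be the last time at which the norm exceeds $R$. Let $n'\le m$ be the first later time at which it is at most $R/2$. For $n\le j<n'$,

$$
2\langle g^j,x^j\rangle=\Delta_j-\|\Phi x^j\|^2\le-\alpha^2\|x^j\|^2/2,
$$

so $\lambda_j\le-\alpha^2R/8$. By (12), $\sum_{j=n}^{n'-1}\mu_j|\lambda_j|\ge R/2$. Then (14) gives $\Delta_m\ge\alpha^2R^2/16$, contrary to (11).

Thus (14) holds for all $j<m$. Also $\lambda_0\ge\|g^0_S\|\ge1$ w.h.p. If $\lambda_0,\dots,\lambda_{j-1}\ge1/2$, then $\sum_{i<j}\mu_i\le4\Delta_j\le Cb$, and (13) gives $\lambda_j\ge1-Cb\ge1/2$. By induction, $\lambda_m\ge1-Cb$. Since $\|r^m-y_0\|\le Cb$,

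$$
\langle y_0,\Phi u^m\rangle\ge1-Cb.
$$

Write $u^m=u^m_S+v$. By Lemma 4(2), $|\langle y_0,\Phi u^m_S\rangle|\le\sqrt\eta+o(1)$. Hence $\langle y_0,\Phi v\rangle\ge1-Cb$. The plane spanned by $y_0$ and $\phi_1$ is independent of the columns outside $S$. The bound (8), applied to their components in this plane, gives

$$
\langle y_0,\Phi v\rangle^2+\langle\phi_1,\Phi v\rangle^2\le(a+o(1))\|v\|^2\le1-\|u^m_S\|^2.
$$

Both $|\langle\phi_1,\Phi v\rangle|$ and $\|u^m_S\|$ are therefore at most $C\sqrt b$. By (11), $|\langle\phi_1,\Phi x^m\rangle|\le Cb^{3/2}$. It follows that

$$
\|r^m_\perp\|\ge\langle\phi_1,r^m\rangle-o(1)\ge b(1-C\sqrt b).
$$

Since $(r^m_\parallel)^2\le1+b^2+o(1)$, this contradicts the failure of (10).

*Part 2.* Take $\mu_0=1/a$ and $\mu_1=1$. We use Lemma 10 and again omit $o(1)$ errors. Put $\xi=\Psi s$. Then $\Phi s=\sqrt{a/E}\,y+\xi$, and

$$
x^1=(b/a)e_1+\sqrt{E/a}\,s,\qquad r^1=-(b/a)\phi_1-\sqrt{E/a}\,\xi.
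$$

The vector $x^1+g^1$ vanishes on $S$ and has level $O(b^2)$ on $\Lambda$. Its largest entries elsewhere have level $v_0=\sqrt{E+b^2/a}\ge1$. Thus $x^2=v_0s'$.

By (7), $\Phi s'$ is orthogonal to $y_0$ and has squared norm $1+a$. Its inner product $\chi$ with $\phi_1$ satisfies $|\chi|\le b$. The cost has risen from $E$ to $E/a+b^2/a^2$, and then to $3+O(b^2)$.

Now take steps of size $\mu=b^3$. For an iterate $(b-p)e_1+vs'$, the residual is

$$r=y_0+p\phi_1-v\Phi s'.$$

As long as $\Lambda'$ is retained, the coefficients obey

$$
\binom{p_{j+1}}{v_{j+1}}=\left[I-\mu\begin{pmatrix}1&-\chi\\-\chi&1+a\end{pmatrix}\right]\binom{p_j}{v_j},\qquad p_0=b.
$$

Coordinate $1$ is retained whenever its limiting value is nonzero. The displayed symmetric matrix has eigenvalues in $[1/2,3]$. Induction gives

$$
\|(p_j,v_j)\|\le2(1-\mu/2)^j,\qquad|p_j|\le4b(1-\mu/2)^j,\qquad v_j\ge(1-2\mu)^j-2b^2.
$$

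Stop at the first $j$ with $v_j\le b^2/10$. This number depends only on $b$. Up to and including this time, $v_j\ge b^2/20$, while all competing levels are at most $10\mu$. Thus $\Lambda'$ is indeed retained. At the stopping time $(1-2\mu)^j\le3b^2$, so

$$|p_j|\le4b(3b^2)^{1/5}\le b/20.$$

Take one step of size one. The level on the plateau is $1$, and the level on $\Lambda'$ is $O(b^2)$. The level on $\Lambda$ is at most

$$
\sqrt{a/E}\,|\langle y,r\rangle|+v_j\le\sqrt{a/E}\,(1+b^2/10)+b^2/10<1.
$$

The outside level is $\sqrt a\,\|r\|\le\sqrt{a(1+b^2/100)}<1$. The plateau is therefore selected, and the new iterate is $x-\chi v_je_1$. Its residual has norm $O(b^3)$.

All later steps are taken equal to $\beta^{-2}$. They are majorized, and Lemma 6 completes the proof. ∎
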